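# Complex Poles and the Rate of Ridge-Weighted Kernel Deconvolution with Normal Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted kernel deconvolution estimator of Hazelton and Turlach is studied for univariate data, with normal errors, a normal kernel and a bandwidth between $n^{-1/3}$ and $n^{-1/10}$. Its ridge penalty regularizes the ratio $f/g$ of the target density to the contaminated density, and this ratio can have complex poles even when $f$ is entire. Suppose that $f$ has normal tails, and that $f/g$ is meromorphic with Gaussian decay in horizontal strips and nearest pole at distance $\rho$ from the real axis. If the ridge parameter $\gamma$ tends to zero and $n\gamma\ge\exp\{(\log n)^{2/3}\}$, the integrated squared error is shown to equal $\exp[-\{2\rho\kappa+o(1)\}\sqrt{\log(1/\gamma)}]$, with $\kappa$ explicit. Moreover, no choice of $\gamma\ge0$, data driven or otherwise, gives a polynomial rate. For finite normal mixtures a polynomial rate is attainable if and only if $f/g$ is entire. For each non-normal mixture this fails at all but countably many error variances, and a change of penalty restores a polynomial rate. We also give a target for which the ridge estimator has a better rate than every classical deconvolution kernel estimator with non-random kernel and bandwidth.

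Key words: Errors in variables, Harmonic measure, Integrated squared error, Normal mixture, Ridge penalty, Weights.

## 1 Introduction

This article concerns the accuracy that can be achieved when measurement error is removed from a density estimate by reweighting the observations. The data are
$$Y_i=X_i+Z_i\qquad(i=1,\dots,n),$$
where the $X_i$ have unknown density $f$, the $Z_i$ are $N(0,\sigma^2)$ with $\sigma$ known, and all these variables are independent. Write $\phi_s$ for the $N(0,s^2)$ density, so that the $Y_i$ have density $g=f*\phi_\sigma$. We use $\psi_u$ for the Fourier transform of $u$, and $\|\cdot\|$ for the $L^2$ norm.

The classical estimator of Stefanski and Carroll (1990) corrects for the errors by modifying the kernel. Rates are logarithmic over classes with finitely many derivatives (Carroll and Hall, 1988), but improve for smoother targets (Pensky and Vidakovic, 1999). Over classes defined by a bound on $\int|\psi_f(t)|^2e^{2\alpha|t|}dt$, the minimax mean integrated squared error (MISE) has order $\exp(-2\alpha\sigma^{-1}\sqrt{\log n})$, and the sinc kernel attains it (Butucea and Tsybakov, 2008). For finite normal mixtures the sinc kernel gives a polynomial rate (Lacour, 2006). Rates are also available for ridging in the Fourier domain (Hall and Meister, 2007), for roughness penalties (Kent and Ruppert, 2022) and for smooth maximum likelihood (Kim and Sen, 2026).

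Hazelton and Turlach (2009) kept an ordinary kernel and introduced weights:
$$\hat f_{\boldsymbol w}(x)=\frac1n\sum_{i=1}^nw_i\phi_h(x-Y_i),\qquad w_i\ge0,\quad\frac1n\sum_{i=1}^nw_i=1.\tag{1}$$
Let $\breve g$ be the estimate with all weights equal to one. Their recommended weight vector $\hat{\boldsymbol w}$ minimizes
$$\|\hat f_{\boldsymbol w}*\phi_\sigma-\breve g\|^2+\frac\gamma n\sum_{i=1}^nw_i^2\tag{2}$$
under the constraints in (1). The method was motivated by the oracle weights $w_0(Y_i)$, where $w_0=f/g$, and it did well in simulations with normal mixture targets. Their consistency theorem concerns $\gamma=0$ and is not used here. We know of no published rate of convergence for the ridge estimator.

The penalty in (2) acts on the weights, so what it regularizes is $f/g$ rather than $f$. We ask what this does to the rate. Under the conditions below, the answer depends on the complex poles of $f/g$. These include every complex zero of $g$ at which $f$ does not vanish, however smooth $f$ may be.

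Two earlier lines of work are close to ours. Hille (1940) related the convergence of Hermite series to analyticity in a strip. In learning theory, polynomial approximation rates from the space of a fixed Gaussian kernel are known to require a very smooth target (Cucker and Zhou, 2007, Chapter 6), and Yu and Szepesvári (2012) discuss the consequences for reweighting. Here we obtain matching upper and lower bounds, including the constant in the exponent, for the random and constrained solution of (2). The upper bound uses the source condition argument of regularization theory (Engl et al., 1996). Complex analysis was applied to the optimality conditions of a mixture estimator by Polyanskiy and Wu (2020), in order to count atoms.

Section 2 gives the exact rate, and a lower bound valid for all penalties. Section 3 treats normal mixtures and proposes a different penalty. Section 4 makes a comparison with the classical estimator, and section 5 concludes. The proofs of the theorems are in the appendices.

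## 2 The Ridge-Weighted Estimator in Theory

### 2.1 The Form of the Weights

Write $\hat f=\hat f_{\hat{\boldsymbol w}}$ and $\mathrm{ISE}=\|\hat f-f\|^2$, and put
$$\hat\mu=\frac1n\sum_{i=1}^n\hat w_i\delta_{Y_i},\qquad\lambda^2=\sigma^2+h^2,\qquad r=\breve g-\phi_\lambda*\hat\mu.$$
At $\hat{\boldsymbol w}$, the derivative of (2) with respect to $w_i$ is $2n^{-1}\{\gamma\hat w_i-\phi_\lambda*r(Y_i)\}$. The Karush–Kuhn–Tucker conditions therefore give a constant $\nu$ such that $\Phi=\nu+\phi_\lambda*r$ satisfies
$$\Phi(Y_i)\le\gamma\hat w_i,\quad\text{with equality if }\hat w_i>0.\tag{3}$$
For $\gamma>0$ it follows that
$$\hat w_i=F_+(Y_i),\qquad F=\Phi/\gamma,$$
where $F_\pm=\max(\pm F,0)$. The function $F$ is entire. The estimator is thus attempting to approximate $w_0$ by the positive part of an entire function, and a pole of $w_0$ limits how well this can be done.

### 2.2 The Exact Rate

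We work with the following conditions.

(i) The density $f$ is positive and continuous, and $\log f(x)\sim-x^2/(2\tau^2)$ as $|x|\to\infty$, for some $\tau>0$.

(ii) The function $w_0=f/g$ extends meromorphically to $\mathbb C$. For each $B>0$ there are $c,C>0$ such that $|w_0(x+iy)|\le Ce^{-cx^2}$ whenever $|y|\le B$ and $|x|\ge C$.

(iii) The bandwidth satisfies $n^{-1/3}\le h\le n^{-1/10}$.

Condition (iii) covers bandwidths of order $n^{-1/5}$, such as the selector of Sheather and Jones (1991) used by Hazelton and Turlach.

Under (i) and (ii), $w_0$ has no real poles and finitely many poles in each horizontal strip. Let $\rho>0$ be the least distance from a pole to the real axis, with $\rho=\infty$ if $w_0$ is entire. Define
$$\kappa=\frac1\sigma\left(\frac{\sinh2\beta}{2\beta}\right)^{1/2},\qquad\text{where }\sinh\beta=\frac\sigma\tau.\tag{4}$$

**Theorem 1:**
Assume (i)–(iii) and $\rho<\infty$. Let $\gamma\to0$ with $n\gamma\ge\exp\{(\log n)^{2/3}\}$. Then, almost surely,
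$$\frac{\log\mathrm{ISE}}{\sqrt{\log(1/\gamma)}}\longrightarrow-2\rho\kappa.$$
Here $h$ and $\gamma$ may depend on the data, provided that almost surely they meet the stated conditions for large $n$. If they are non-random, the same limit holds with MISE in place of ISE.

Appendix B contains the proof. The smallest permitted penalty requires no knowledge of $f$, and gives
$$\mathrm{MISE}=\exp\big[-\{2\rho\kappa+o(1)\}\sqrt{\log n}\,\big].\tag{5}$$

Note that $\kappa>1/\sigma$. Informally, a ridge in the Fourier domain resolves frequencies up to $\sigma^{-1}\sqrt{\log(1/\gamma)}$. The function $F$, however, may grow about as fast as $1/f$ along the real axis, since large negative values merely produce zero weights. This freedom lets it resolve frequencies up to $\kappa\sqrt{\log(1/\gamma)}$ on bounded intervals.

### 2.3 Arbitrary Penalties

In practice $\gamma$ is chosen by cross-validation, and might fall outside the range of Theorem 1. The next result applies to every selector, including one that knows $f$.

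**Theorem 2:**
Assume (i), (ii) and $\rho<\infty$. Then for every $\epsilon>0$,
$$\Pr\Big(\inf_{h,\gamma}\mathrm{ISE}<n^{-\epsilon}\Big)\to0,$$
where the infimum is over all $\gamma\ge0$ and all $h$ satisfying (iii).

This is proved in appendix C.

## 3 Normal Mixture Targets

### 3.1 When a Polynomial Rate Is Possible

**Theorem 3:**
Let $f$ be a finite normal mixture with largest component variance $\tau^2$, and assume (iii).

(a) Conditions (i) and (ii) hold.

(b) If $f$ is not normal then, for all but countably many $\sigma$, the quantity $\rho$ is finite and equals the least distance from a complex zero of $g$ to the real axis.

(c) If $\rho=\infty$ and $\gamma=n^{-1/2}$, then $\mathrm{ISE}=O(n^{-c})$ almost surely for some $c>0$.

Theorems 2 and 3 show that, for finite normal mixtures, the ridge estimator can attain a polynomial rate exactly when $f/g$ is entire. This is always so when $f$ is normal.

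The exceptional values of $\sigma$ in (b) do occur. Take $f=\frac12N(-\alpha,\tau^2)+\frac12N(\alpha,\tau^2)$ with $\alpha>0$, and put $s^2=\tau^2+\sigma^2$. Then
$$w_0(z)\propto\frac{\phi_\tau(z)}{\phi_s(z)}\,\frac{\cosh(\alpha z/\tau^2)}{\cosh(\alpha z/s^2)}.$$
The zeros of the denominator nearest to the real axis are $\pm i\pi s^2/(2\alpha)$. They cancel only if $s^2/\tau^2$ is an odd integer, and in that case all the zeros cancel. For this target, therefore, *a polynomial rate is attainable if and only if $\sigma^2/\tau^2$ is an even integer*. Otherwise Theorem 1 applies with $\rho=\pi s^2/(2\alpha)$.

### 3.2 A Different Penalty

The loss of a polynomial rate is caused by the penalty, and can be avoided within the class (1). Replace (2) by
$$\|\hat f_{\boldsymbol w}*\phi_\sigma-\breve g\|^2+\gamma\|\hat f_{\boldsymbol w}\|^2.\tag{6}$$
Since $\|\hat f_{\boldsymbol w}\|^2=n^{-2}\sum_{i,j}w_iw_j\phi_{\sqrt2h}(Y_i-Y_j)$, this is again a quadratic program with the same constraints. It is ordinary Tikhonov regularization restricted to the estimators (1).

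**Theorem 4:**
Let $f$ be a finite normal mixture, assume (iii), and let the weights minimize (6) with $\gamma=n^{-1/2}$. Then for every $\sigma>0$ there is $c>0$ such that $\mathrm{ISE}=O(n^{-c})$ almost surely.

Theorems 3 and 4 are proved in appendix D. We have not tried to optimize the exponents $c$.

## 4 Comparison with the Classical Estimator

### 4.1 Targets Favouring the Classical Estimator

Let $f$ be a finite normal mixture with smallest component variance $\tau_0^2$. The sinc kernel estimator with cut-off frequency $T$ has integrated squared bias $O(e^{-\tau_0^2T^2})$ and integrated variance $O(n^{-1}e^{\sigma^2T^2})$. It can therefore achieve $\mathrm{MISE}=O(n^{-\tau_0^2/(\tau_0^2+\sigma^2)})$. By Theorem 2, whenever $\rho<\infty$ the ridge estimator is worse by a power of $n$.

This does not conflict with the simulations of Hazelton and Turlach. Their third target is the mixture of section 3.1 with $\tau=1$ and $\alpha=5/2$. At their lowest noise level $2\rho\kappa\approx3.06$, while the sinc exponent is about $0.58$. The leading terms $3.06\sqrt{\log n}$ and $0.58\log n$ cross only near $n=10^{12}$.

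### 4.2 A Target Favouring the Weighted Estimator

Let $f(x)\propto\phi_\tau(x)/(x^2+\alpha^2)$ with $\alpha>0$. Completing the square gives $g(z)\propto\phi_s(z)V(\tau^2z/s^2)$, where $V$ is the convolution of $\phi_{\tau\sigma/s}$ with $(x^2+\alpha^2)^{-1}$. The function $V$ is entire. By dominated convergence, $x^2V(x+iy)\to1$ as $|x|\to\infty$, uniformly for bounded $y$. Hence (i) and (ii) hold. For $|\operatorname{Im}z|<\alpha$,
$$V(z)=\int\frac{\phi_{\tau\sigma/s}(u)}{(z-u)^2+\alpha^2}\,du,$$
and the integrand has positive real part. Thus $g$ has no zeros in $|\operatorname{Im}z|<\alpha s^2/\tau^2$, and $\rho=\alpha$.

Now consider any estimator $n^{-1}\sum_iK_n(x-Y_i)$ with non-random $K_n\in L^2$. This includes the classical estimator with any non-random kernel and bandwidth, even ones chosen with knowledge of $f$. Minimizing frequency by frequency, as in Watson and Leadbetter (1963), gives for $n\ge2$
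$$\mathrm{MISE}\ge\frac1{2\pi}\int\frac{|\psi_f|^2(1-|\psi_g|^2)}{1+(n-1)|\psi_g|^2}\,dt\ge\frac1{6\pi}\int_{\sigma^2t^2\ge\log n}|\psi_f|^2\,dt.$$
Here $\psi_f$ is proportional to the convolution of $e^{-\alpha|t|}$ with a normal density, so $\psi_f(t)\ge ce^{-\alpha|t|}$. Every such estimator therefore has
$$\mathrm{MISE}\ge c\exp(-2\alpha\sigma^{-1}\sqrt{\log n}).$$
By (5), the weighted estimator multiplies this exponent by $\sigma\kappa>1$. The factor is about $1.27$ when $\sigma=\tau$, and is unbounded as $\sigma/\tau\to\infty$.

## 5 Conclusions

Under conditions (i)–(iii), a pole of the oracle weight function $f/g$ determines the accuracy of ridge-weighted deconvolution. When the nearest pole belongs to $f$, weighting can improve on every fixed modification of the kernel. When the poles come from zeros of $g$, as for normal mixtures, the ridge penalty rules out a polynomial rate, and (6) recovers one.

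The exact constant has been established only for the range of $\gamma$ in Theorem 1. Outside that range we have the weaker bound of Theorem 2, and we have not determined where the cross-validated penalty lies. The multivariate case is not treated.

## A Preliminary Results

Conditions (i)–(iii) are assumed in appendices A–C, and $z=x+iy$. Let $P_n$ be the empirical measure. We also write $P_n$ for a sample average, regarding a weight vector as a function on the sample. Put
$$\delta=n^{-1/2}\log n,\qquad\Delta=n^{-1}(\log n)^8.$$

Let $\mathcal A_n$ be the event that $\max_i|Y_i|\le\log n$ and that the empirical distribution function is uniformly within $\delta$ of the true one. By (i) and the Dvoretzky–Kiefer–Wolfowitz inequality, $\Pr(\mathcal A_n^c)=O(n^{-2})$. Hence, almost surely, $\mathcal A_n$ holds for all large $n$.

The estimates below are deterministic statements about samples in $\mathcal A_n$, for large $n$. Positive constants $c,C$ may change from line to line, and do not depend on $n$, $h$, $\gamma$ or the sample. Integration by parts gives
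$$\Big|P_nu-\int ug\Big|\le\delta\int|u'|.\tag{7}$$

By (ii) and Cauchy's estimate, $w_0$ and $w_0'$ are bounded and integrable on $\mathbb R$, so $P_nw_0=1+O(\delta)$. We compare $\hat{\boldsymbol w}$ with the normalized oracle weights, and set
$$\tilde w=\frac{w_0}{P_nw_0},\quad\tilde\mu=\tilde wP_n,\quad\tilde f=\phi_h*\tilde\mu,\quad\tilde r=\breve g-\phi_\lambda*\tilde\mu,\quad d=\hat w-\tilde w.$$
For $u\in L^2$, let $u^{\rm lo}$ be the part of $u$ with frequencies $|t|\le\log n$.

**Lemma 1:**

(a) If $u$ is bounded and Lipschitz, then
$$\sup_x|\phi_h*(uP_n)(x)-u(x)g(x)|\le C(\sup|u|+\sup|u'|)\,n^{-1/10}.$$

(b) We have $\|\tilde f-f\|^2\le Cn^{-1/10}$ and $\mathrm{ISE}\le C(P_nd^2+n^{-1/10})$.

(c) We have $\|\tilde r^{\rm lo}\|^2\le\Delta$. If $\mu$ is a probability measure and $v=\phi_\lambda*(\mu-\tilde\mu)$, then $\langle\tilde r,v\rangle\le\frac12\|v\|^2+\Delta$.

*Proof.* For (a), apply (7) to $u(\cdot)\phi_h(x-\cdot)$, and use the Lipschitz continuity of $ug$ for the bias. The two errors total at most $C(\sup|u|+\sup|u'|)(\delta/h+h)$.

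By (a), $\sup\breve g\le C$ and $\|\tilde f-f\|^2\le2\sup|\tilde f-f|\le Cn^{-1/10}$. The Cauchy–Schwarz inequality gives $(\hat f-\tilde f)^2\le\breve g\cdot\{\phi_h*(d^2P_n)\}$. Integrating proves (b).

For (c), apply (7) to $w_0(x)e^{itx}$, and to $e^{itx}$ with $x$ clipped to $[-\log n,\log n]$. Since $\psi_g=e^{-\sigma^2t^2/2}\psi_f$, this gives $|\psi_{\tilde r}(t)|\le C\delta(\log n)^2$ for $|t|\le\log n$. Hence $\|\tilde r^{\rm lo}\|^2\le\Delta$. The remaining frequencies contribute $o(1/n)$ to $\langle\tilde r,v\rangle$, because $|\psi_{\tilde r}|\le2$ and $|\psi_v|\le2e^{-\sigma^2t^2/2}$. ∎

**Lemma 2:**
Let $\gamma>0$ and $v=\phi_\lambda*(\hat\mu-\tilde\mu)=\tilde r-r$. Then
$$\tfrac12\|v\|^2+\gamma P_nd^2+\gamma P_n(\tilde wF_-)\le\Delta-\gamma P_n(\tilde wd).\tag{8}$$
If $U=\phi_\lambda*p$ with $p\in L^2$ real, then
$$P_nd^2\le\Delta/\gamma+\tfrac12\gamma\|p\|^2+P_n\{(U-\tilde w)d\}.\tag{9}$$

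*Proof.* Both $\hat\mu$ and $\tilde\mu$ have mass one, so Lemma 1(c) gives
$$\gamma P_n(Fd)=\langle r,v\rangle=\langle\tilde r,v\rangle-\|v\|^2\le\Delta-\tfrac12\|v\|^2.$$
On the sample, $F=\hat w-F_-$ and $\hat wF_-=0$, so $Fd=d^2+\tilde wd+\tilde wF_-$. This proves (8). For (9), use
$$-\gamma P_n(Ud)=-\gamma\langle p,v\rangle\le\tfrac12\|v\|^2+\tfrac12\gamma^2\|p\|^2.\qquad∎$$

The next lemma converts a pole into a lower bound.

**Lemma 3:**
Let $\rho<\infty$, $\xi>0$ and $k_0,k_1\ge0$. Consider samples in $\mathcal A_n$ along a subsequence, with $\gamma>0$, and numbers $T\to\infty$ such that $\mathrm{ISE}+n^{-1/6}=O(e^{-2\xi T})$. Suppose that for each fixed $L$,

(a) $|F|+|F'|=O\{(\log n)^2\}$ uniformly on $[-L,L]$;

(b) $\log|F(z)|\le T\{k_0+k_1|y|+o(1)\}$ uniformly on $|z|\le L$.

Then $\xi\le k_1\rho$.

*Proof.* Poles occur in conjugate pairs, so there is a pole $z_0$ with $\operatorname{Im}z_0=\rho$. Fix $L>|z_0|$.

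Apply Lemma 1(a) to $F_+$ multiplied by a fixed, compactly supported Lipschitz cut-off that equals one on $[-L-1,L+1]$. The omitted weights contribute at most $\phi_h(1)$ to $\hat f$ on $[-L,L]$. Hence $(\hat f-F_+g)^2=O(n^{-1/6})$ there, and
$$\int_{-L}^L(F_+-w_0)^2=O(e^{-2\xi T}).$$
Fix $\xi'\in(0,\xi)$. Since $w_0$ is bounded away from zero on $[-L,L]$, Chebyshev's inequality shows that $|F-w_0|\le e^{-\xi'T}$ on this interval, apart from a set of length $o(1)$.

Let $\Pi$ be the monic polynomial whose zeros are the poles of $w_0$ in $|z|\le L$, with multiplicity. Then $W=\Pi\cdot(F-w_0)$ is holomorphic on this disc, and $W(z_0)$ is a non-zero number independent of $n$.

The function $T^{-1}\log|W(z)|-k_1y$ is subharmonic in the upper half disc. It is at most $k_0+o(1)$ on the boundary. It is at most $-\xi'+o(1)$ on the diameter, apart from a set of length, and hence harmonic measure, $o(1)$. Let $\omega_L$ be the harmonic measure of the diameter at $z_0$. Evaluating at $z_0$ and letting $n\to\infty$ gives
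$$-k_1\rho\le-\xi'\omega_L+k_0(1-\omega_L).$$
Now let $L\to\infty$, so that $\omega_L\to1$, and let $\xi'\uparrow\xi$. ∎

Finally, let $\chi_m$ be the orthonormal Hermite functions. We use the following classical facts (see Szegő, 1975, for background). The zeros of $\chi_m$ are real, $|\chi_m|\le1$ on $\mathbb R$, and $\chi_m''=-(2m+1-z^2)\chi_m$. For even $m\ge2$, $\chi_m(0)^2\ge cm^{-1/2}$. Mehler's formula states that, for $b>0$,
$$\sum_{m\ge0}e^{-2bm}|\chi_m(z)|^2=\{\pi(1-e^{-4b})\}^{-1/2}\exp(-x^2\tanh b+y^2\coth b).\tag{10}$$

**Lemma 4:**
Let $m\ge2$ be even, $x^2<2m+1$ and $\Omega=(2m+1-x^2)^{1/2}$. If $|y|\ge1/\Omega$, then $|\chi_m(x+iy)|\ge cm^{-1/4}e^{\Omega|y|}$.

*Proof.* Sonin's function $S(x)=\chi_m(x)^2+\chi_m'(x)^2/\Omega^2$ has derivative $2x\chi_m'(x)^2/\Omega^4$. Hence $S(x)\ge S(0)\ge cm^{-1/2}$.

Put $u(y)=|\chi_m(x+iy)|$. In terms of the zeros $x_j$,
$$u(y)^2\propto e^{y^2}\prod_j\{(x-x_j)^2+y^2\},$$
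which is a power series in $y^2$ with non-negative coefficients. The coefficient of $y^2$ in $u(y)^2$ is $\chi_m'^2-\chi_m\chi_m''=\Omega^2S(x)$. So $u$ increases for $y>0$, and $u(1/\Omega)^2\ge S(x)$.

For $y>0$ the differential equation gives $u''\ge\operatorname{Re}(2m+1-z^2)\,u\ge\Omega^2u$. Therefore $u(y)\ge u(1/\Omega)\cosh(\Omega y-1)$ for $y\ge1/\Omega$. Negative $y$ follows by symmetry. ∎

## B Proof of Theorem 1

Put $\ell=\log(1/\gamma)$ and $a=1/(2\tau^2)$. Then $\ell\to\infty$ and $\ell\le\log n$, and (4) is equivalent to
$$\sinh^2\beta=2a\sigma^2,\qquad\kappa^2=2a\beta^{-1}\coth\beta.$$
Call a quantity *negligible* if it is $O(e^{-M\sqrt\ell})$ for every $M$. Negative powers of $n$, positive powers of $\gamma$, and $\Delta/\gamma$ are all negligible.

### B.1 Upper Bound

*An auxiliary function.* Fix $y_1\in(0,\rho)$, $\beta_1>\beta$ and $\theta\in(0,1)$, and put $c_1=a\coth\beta_1$. Since
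$$c_1\coth\beta_1-a=a/\sinh^2\beta_1<1/(2\sigma^2),$$
we can choose $a_1\in(0,a)$ and $q$ with $c_1\coth\beta_1-a_1<q<1/(2\sigma^2)$.

Take even integers $m\sim\theta\ell/(4\beta_1)$ and $N\sim\ell^{4/5}$. Put $b=(2a_1/N)^{1/2}$ and $x_n=\ell^{3/10}$, and define
$$H(z)=e^{a_1z^2}\cos^N(bz)\,\chi_m(c_1^{1/2}z)^2.$$
For $|z|\le2x_n$ we have $a_1z^2+N\log\cos(bz)=O(x_n^4/N)=o(\sqrt\ell)$. On the real axis, therefore,
$$0\le H(x)\le e^{a_1x^2}\ \text{ for all }x,\qquad H(x)\le e^{o(\sqrt\ell)}\ \text{ for }|x|\le x_n.\tag{11}$$
Lemma 4 gives, uniformly for $|x|\le x_n$,
$$\log|H(x\pm iy_1)|\ge\{\kappa_1y_1+o(1)\}\sqrt\ell,\qquad\kappa_1^2=2\theta c_1/\beta_1.\tag{12}$$
Next use (10) with parameter $\beta_1$, together with $|\cos(bz)|^N\le e^{Nb|y|}$ and $(Nb)^2=o(\ell)$. This gives, for all $z$,
$$|H(z)|\le\Lambda\exp\{-(a-a_1)x^2+qy^2\},\qquad\Lambda=\gamma^{-\theta/2+o(1)}.\tag{13}$$

*An approximation to $w_0$.* Orient the boundary of the strip $|\operatorname{Im}\zeta|\le y_1$ positively, and let $\Gamma$ be the part with $|\operatorname{Re}\zeta|\le x_n$. By (ii) and (12),
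$$\varepsilon:=\frac1{2\pi y_1}\int_\Gamma\left|\frac{w_0(\zeta)}{H(\zeta)}\right||d\zeta|\le\exp[-\{\kappa_1y_1+o(1)\}\sqrt\ell\,].$$
We use a one-sided version of Hermite's interpolation formula:
$$U(z)=\frac1{2\pi i}\int_\Gamma\frac{w_0(\zeta)}{H(\zeta)}\,\frac{H(\zeta)-H(z)}{\zeta-z}\,d\zeta-\varepsilon H(z).$$
This function is entire, and is real on $\mathbb R$ by conjugate symmetry. Cauchy's formula and (ii) give
$$\frac1{2\pi i}\int_\Gamma\frac{w_0(\zeta)}{\zeta-x}\,d\zeta=w_0(x)+O(e^{-cx_n^2})$$
uniformly for real $x$. Since $|\zeta-x|\ge y_1$, it follows that on $\mathbb R$
$$U-\tilde w=R_1-R_2,\qquad|R_1|\le C(e^{-cx_n^2}+\delta),\qquad0\le R_2\le2\varepsilon H.\tag{14}$$
The bound on $R_1$ is negligible, because $x_n^2=\ell^{3/5}$.

*The size of $p$.* By (13), the difference quotient in the definition of $U$ has modulus at most $C\Lambda e^{qy^2}/(1+|z-\zeta|)$. For $|z-\zeta|<1$ this uses the maximum principle. Minkowski's inequality then gives
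$$\int|U(x+iy)|^2dx\le C\Lambda^2e^{2qy^2}.$$
By the Paley–Wiener theorem for strips, the left side equals $(2\pi)^{-1}\int|\psi_U(t)|^2e^{2ty}dt$. Integrate against $(\pi\lambda^2)^{-1/2}e^{-y^2/\lambda^2}dy$, noting that $2q<1/\sigma^2$ and $\lambda\to\sigma$. The result is
$$\int|\psi_U(t)|^2e^{\lambda^2t^2}dt\le C\Lambda^2.$$
Hence $U=\phi_\lambda*p$ with $\gamma\|p\|^2\le\gamma^{1-\theta+o(1)}$, which is negligible.

*Conclusion.* At sample points with $|x|\le x_n$, use $(R_1-R_2)d\le\frac12d^2+R_1^2+R_2^2$. At the others, non-negativity of the weights gives $d\ge-\tilde w$, so
$$(R_1-R_2)d\le\tfrac12d^2+R_1^2+R_2\tilde w.$$
Fix $a_2\in(a_1,a)$ and let $S_n=P_n(w_0e^{a_2x^2})$. By (11) and (14), the terms $R_2\tilde w$ contribute at most $Ce^{-(a_2-a_1)x_n^2}S_n$ to the average. Inequality (9) and Lemma 1(b) now yield
$$\mathrm{ISE}\le(1+S_n)\exp[-\{2\kappa_1y_1+o(1)\}\sqrt\ell\,].\tag{15}$$

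We have $\mathrm ES_n=\int fe^{a_2x^2}dx<\infty$, so $S_n$ is almost surely bounded by the strong law. Letting $y_1\uparrow\rho$, $\beta_1\downarrow\beta$ and $\theta\uparrow1$ proves the almost sure upper bound. For MISE, take expectations in (15), and use $\mathrm{ISE}\le C/h$ on $\mathcal A_n^c$.

### B.2 Lower Bound

*Two bounds on $F$.* Since $d\ge-\tilde w$ and $\Delta\le\gamma$, the right side of (8) is at most $C\gamma$. Also $P_n(w_0F_+)\le\sup w_0$. Therefore
$$\|r^{\rm lo}\|\le C\gamma^{1/2},\qquad P_n\hat w^2\le C,\qquad P_n(w_0|F|)\le C.$$
For $|y|\le\frac14\sigma^2\log n$, Fourier inversion gives
$$|\phi_\lambda*r(z)|\le\frac1{2\pi}\int|\psi_r(t)|e^{|ty|-\sigma^2t^2/2}dt\le C\gamma^{1/2}e^{y^2/(2\sigma^2)}.$$
Here we used Cauchy–Schwarz for $|t|\le\log n$, and $|\psi_r|\le2$ elsewhere. By (3),
$$\nu=\gamma P_n\hat w^2-\int\phi_\lambda*r\,d\hat\mu=O(\gamma^{1/2}).$$
So, in the same range of $y$,
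$$|F(z)|\le C\exp\{\ell/2+y^2/(2\sigma^2)\}.\tag{16}$$
In particular $|F|+|F'|\le C\gamma^{-1/2}$ on $\mathbb R$. Applying (7) to $w_0|F|$, and noting that $\delta\gamma^{-1/2}\to0$, we obtain
$$\int f|F|\le C.\tag{17}$$

*A harmonic majorant.* Fix $a_3>a$ and let $F_1(z)=\int_0^zF$. By (i) and (17), $|F_1(x)|\le Ce^{a_3x^2}$ on $\mathbb R$. Define positive $\beta_3$, $c_3$ and $R$ by
$$\sinh^2\beta_3=2a_3\sigma^2,\qquad c_3=a_3\coth\beta_3,\qquad c_3\beta_3R^2=\ell/2+\log\ell.$$
The points $z=R\cosh(u+i\vartheta)$ with $0<u<\beta_3$ fill an ellipse with the segment $[-R,R]$ removed. This domain lies within the range of (16). On it, the function
$$G(z)=a_3\operatorname{Re}(z^2)+c_3R^2\big(u-\tfrac12\sinh2u\cos2\vartheta\big)$$
is harmonic. It is built from the equilibrium potential for a Gaussian weight (Saff and Totik, 1997).

On the segment, $G=a_3x^2$. On the outer boundary, $y=R\sinh\beta_3\sin\vartheta$, and substitution gives
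$$G=c_3\beta_3R^2+a_3R^2\sin^2\vartheta=\ell/2+\log\ell+y^2/(2\sigma^2).$$
Since $|z|=O(\sqrt\ell)$ there, (16) shows that $\log|F_1|\le G+C$ on the whole boundary. By the maximum principle the same holds throughout the ellipse.

For bounded $z$ we have $u=|y|/R+O(R^{-3})$ and $\cos2\vartheta=-1+O(R^{-2})$, so $G(z)=2c_3R|y|+O(1)$. Cauchy's estimates on discs of radius $1/R$ give, for $|z|\le L$,
$$|F(z)|+|F'(z)|\le C_LR^2e^{2c_3R|y|}.$$
Here $2c_3R\sim\kappa_3\sqrt\ell$, where $\kappa_3^2=2a_3\beta_3^{-1}\coth\beta_3$.

*Conclusion.* Conditions (a) and (b) of Lemma 3 hold with $T=\sqrt\ell$, $k_0=0$ and $k_1=\kappa_3$. So $\mathrm{ISE}\le e^{-2\xi\sqrt\ell}$ cannot hold along a subsequence if $\xi>\kappa_3\rho$. Letting $a_3\downarrow a$ proves the almost sure lower bound.

The argument applies to every sequence of samples in $\mathcal A_n$. For non-random $h$ and $\gamma$ the bound is therefore uniform on $\mathcal A_n$, and also holds for MISE. ∎

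## C Proof of Theorem 2

We may assume $\epsilon\le1/6$. Let $y_*=\sigma(24\log n)^{1/2}$, and let $\mathcal B_n$ be the event
$$\Big|\frac1n\sum_{j=1}^n\phi_{\sqrt2\sigma}(Y_j)\exp\{iy_*Y_j/(2\sigma^2)\}\Big|\ge\frac1n.$$
The real parts of the summands are bounded, and their variance has a positive limit by the Riemann–Lebesgue lemma. The Berry–Esseen theorem gives $\Pr(\mathcal B_n)\to1$.

Suppose that, along a subsequence, there are samples in $\mathcal A_n\cap\mathcal B_n$ and values of $h$ and $\gamma$ with $\mathrm{ISE}\le n^{-\epsilon}$. It suffices to derive a contradiction. With $\omega^2=\sigma^2+2h^2$,
$$\Phi=\nu+\phi_\omega*P_n-\phi_\omega*\phi_\sigma*\hat\mu,\qquad|\Phi(z)-\nu|\le Ce^{y^2/(2\sigma^2)}.\tag{18}$$

*Step 1: $\Phi$ is not too small.* Suppose $\gamma\le1$. Some weight is at most one and some weight is positive, so (3) and (18) give $|\nu|\le C$. Put $b^2=\sigma^2-2h^2$. Then
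$$\phi_b*\Phi=\nu+\phi_{\sqrt2\sigma}*P_n-\phi_{\sqrt3\sigma}*\hat\mu.$$
At the point $iy_*$, the second term has modulus at least $n^5$ on $\mathcal B_n$, and the third is $O(n^4)$. On the other hand, $|\phi_b*\Phi(iy_*)|\le n^{13}\int\phi_b|\Phi|$. Thus $\int\phi_b|\Phi|\ge n^{-8}/2$. Since $\Phi$ is bounded on $\mathbb R$,
$$\max_{|x|\le5\sigma\sqrt{\log n}}|\Phi(x)|\ge n^{-9}\qquad\text{if }\gamma\le1.\tag{19}$$

*Step 2: an upper bound on a long interval.* By (i) we can choose $c_0\in(0,\sigma]$ so that $f\ge n^{-\epsilon/4}$ on $I=[-c_0\sqrt{\log n},c_0\sqrt{\log n}]$. Fix $D\ge100$ with $90\sigma/(c_0\sqrt D)\le e^{-1}$. Let $\Phi_k$ be the Taylor polynomial of $\Phi$ at zero of degree $k=\lceil D\log n\rceil$. Cauchy's estimates on the circle of radius $\sigma\sqrt k$, with (18), give
$$|\Phi(z)-\Phi_k(z)|\le e_n:=(9/\sqrt D)^k\qquad\text{for }|z|\le5\sigma\sqrt{\log n}.\tag{20}$$
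We claim that
$$M:=\max_I|\Phi_k|\le C\gamma+2e_n.\tag{21}$$

Assume $M>2e_n$. By Markov's inequality for polynomials, $|\Phi_k'|\le k^2M/(c_0\sqrt{\log n})$ on $I$. So there is an interval $J\subset I$ of length $(\log n)^{-2}$ on which $\Phi_k$ has constant sign and $|\Phi_k|\ge M/2$.

Compare $\hat\mu(J)$ with the integrals of $\hat f$ over $J$ enlarged, and shrunk, by $h\log n$ at each end. This gives
$$\hat\mu(J)=\int_Jf+O(n^{-\epsilon/2}+h\log n)\sim\int_Jf.$$
Also $P_n(J)\ge\int_Jg-2\delta\ge c\int_Jf$, because $w_0$ is bounded.

In particular $J$ contains an observation with positive weight, and $\Phi\ge0$ at that point by (3). The sign of $\Phi_k$ on $J$ is therefore positive, and $\Phi\ge M/2-e_n$ on $J$. Summing (3) over the observations in $J$ gives $(M/2-e_n)P_n(J)\le\gamma\hat\mu(J)$, which proves (21).

*Step 3: $\gamma\ge e_n$.* If not, then $\gamma\le1$ and $M\le Ce_n$. By the extremal property of Chebyshev polynomials, a polynomial of degree $k$ bounded by $M$ on $[-L,L]$ is bounded by $M(2|x|/L)^k$ outside that interval. Together with (20), this gives, for $|x|\le5\sigma\sqrt{\log n}$,
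$$|\Phi(x)|\le Ce_n(10\sigma/c_0)^k\le Ce^{-k}\le Cn^{-100}.$$
This contradicts (19).

*Step 4: the pole.* Since $\gamma\ge e_n>0$, (20) and (21) show that $|F|\le C$ on $I$. Markov's inequality for $\Phi_k$, and Cauchy's estimate for $\Phi-\Phi_k$, give $|F'|\le C(\log n)^2$ on each fixed interval. By (18),
$$|F(z)|\le|F(0)|+Ce^{y^2/(2\sigma^2)}/e_n.$$
Lemma 3 therefore applies with $T=\log n$, $\xi=\epsilon/2$, $k_0=D\log(\sqrt D/9)$ and $k_1=0$. It yields $\epsilon\le0$, the required contradiction. ∎

## D Proofs of Theorems 3 and 4

*Theorem 3(a).* Both $f$ and $g$ are finite normal mixtures, and hence entire, and $|\phi_s(x+iy)|=\phi_s(x)e^{y^2/(2s^2)}$. As $x\to+\infty$ in a horizontal strip, each sum is uniformly dominated by a single component: the one with the largest mean among those of largest variance. As $x\to-\infty$ the same holds with the smallest mean. The dominant variance is $\tau^2$ for $f$ and $\tau^2+\sigma^2$ for $g$, so (i) and (ii) follow.

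*Theorem 3(b).* The entire function $g$ has order at most two. If it had no zeros, Hadamard's factorization theorem would make it the exponential of a quadratic. Then $g$, and hence $f$, would be normal. So $g$ has a zero for every $\sigma$.

For fixed $z$, the value $g(z)$ is an analytic function of $\sigma>0$, and $\sigma g(z)\to(2\pi)^{-1/2}$ as $\sigma\to\infty$. It therefore vanishes for only countably many $\sigma$. Since $f$ has countably many zeros, $f$ and $g$ have a common zero for only countably many $\sigma$. For every other $\sigma$, the poles of $w_0$ are exactly the zeros of $g$.

*Theorem 3(c).* If two entire functions are $O(e^{C|z|^2})$ and their quotient is entire, then the quotient is $O(e^{C_1|z|^2})$ for some $C_1$ (Levin, 1996, Lecture 2). This applies to $w_0$, which is also $O(e^{-cx^2})$ on $\mathbb R$.

The function $w_0(z)\exp\{(c+iC_1)z^2\}$ is bounded on both sides of the sector $0\le y\le x$. By the Phragmén–Lindelöf principle it is bounded inside. Treating the other three sectors with $|y|\le|x|$ in the same way gives
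$$|w_0(z)|\le C\exp(-cx^2/2+Cy^2),$$
and this bound is immediate for $|y|\ge|x|$. Shifting the contour in the Fourier integral gives $|\psi_{w_0}(t)|\le Ce^{-ct^2}$.

Let $U$ be the part of $w_0$ with frequencies satisfying $\sigma^2t^2\le\frac14\log n$. Then $\sup|U-\tilde w|=O(n^{-c})$, and $U=\phi_\lambda*p$ with $\|p\|^2=O(n^{1/4})$. With $\gamma=n^{-1/2}$, inequality (9) gives $P_nd^2=O(n^{-c})$. Lemma 1(b) completes the proof. ∎

*Theorem 4.* Let $\hat f$ now denote the minimizer of (6), and put $e=\hat f-\tilde f$ and $v=\phi_\sigma*e$. Since $\tilde f$ is feasible, the first order condition gives
$$\langle v-\tilde r,v\rangle+\gamma\langle\tilde f+e,e\rangle\le0.$$
By Lemma 1(c),
$$\tfrac12\|v\|^2+\gamma\|e\|^2\le\Delta-\gamma\langle\tilde f,e\rangle.$$
For $U=\phi_\sigma*p$ we have $\langle U,e\rangle=\langle p,v\rangle$. Arguing as for (9) gives
$$\|e\|^2\le2\Delta/\gamma+\gamma\|p\|^2+\|U-\tilde f\|^2.$$
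Take $U$ to be the part of $f$ with frequencies satisfying $\sigma^2t^2\le\frac14\log n$. Then $\|p\|^2=O(n^{1/4})$, and $\|U-f\|^2=O(n^{-c})$ because $\psi_f$ has Gaussian decay. The bound on $\|\tilde f-f\|^2$ in Lemma 1(b) finishes the proof. ∎
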